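# Second Order Minimax Theory for Survival Curve Estimators Based on Censored Samples

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ i.i.d. lifetimes with an arbitrary survival function $F$ are censored on the right by independent i.i.d. variables with a given continuous survival function $G$. Let $r_n$ be the minimax risk for the loss $\int(\hat F-F)^2\,dw$. For a finite nonzero measure $w$ on $(0,T]$ with $G(T)>0$, we show that $r_n=Vn^{-1}-(2\kappa+o(1))n^{-3/2}$. Here $V$ is the maximum of a concave functional and $\kappa\ge V$ is the trace norm of an explicit operator. The Bayes estimator of Susarla and Van Ryzin, for a fixed Dirichlet prior with mass beyond $T$, attains the first term and none of the second. If $G$ is strictly decreasing and $w$ is nonatomic with support $[0,T]$, then no sequence of such priors attains the second term, in contrast with the uncensored case. If instead $w$ is the censoring distribution itself, then $r_n=n^{-1}\{1-(8+o(1))/\log n\}$.

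*Key words and phrases.* Censored data, Dirichlet process, minimax risk, least favourable distribution, van Trees inequality.

## 1. Introduction and summary

Susarla and Van Ryzin [14] derived the Bayes estimator $\hat F_\alpha$ of a survival curve from censored data, for a Dirichlet process prior and a weighted integrated squared error loss. In [15] they proved that its mean square error at a point is $O(n^{-1})$, gave an almost sure rate, and showed that it has the same Gaussian limit as the Kaplan–Meier (KM) estimator. Földes and Rejtő [4] improved the almost sure rate to that of the iterated logarithm. Wellner [16] proved a first order asymptotic minimax bound in terms of the same Gaussian limit. We ask how far the mean square result can be improved, by another prior or by any estimator whatever, when performance is measured by the maximum risk under the loss for which $\hat F_\alpha$ was designed.

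Without censoring the answer is classical. Extending the binomial solution of Hodges and Lehmann [8], Phadia [11] showed that the minimax estimator shrinks the empirical survival function towards $\frac12$. Its risk is $\frac14(1+n^{1/2})^{-2}$ times the total weight. It is a limit of Dirichlet Bayes estimators with prior mass $n^{1/2}$, so nothing is lost by using only those estimators.

Less is known under censoring. Phadia and Yu [12] studied minimaxity of the KM estimator for fixed censoring times, and Meeden, Ghosh, Srinivasan and Vardeman [10] proved its admissibility. Second order minimax theory was developed by Levit [9] for parametric models, and by Golubev and Levit [6] for smooth distribution functions and complete data. We know of no earlier determination of the minimax risk beyond first order in the unrestricted random censorship model.

We use the following notation. Square brackets around a statement denote its indicator. The class $\mathcal F$ consists of all survival functions $F(u)=P(X>u)$ of distributions on $[0,\infty)$. We observe $Z_i=\min(X_i,Y_i)$ and $\delta_i=[X_i\le Y_i]$, $i\le n$, and assume:

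**(A1)** The $X_i$ are i.i.d. with survival function $F\in\mathcal F$. The $Y_i$ are i.i.d., independent of the $X_i$, with a continuous survival function $G$ such that $G(0)=1$.

**(A2)** $w$ is a finite nonzero measure on $(0,T]$, where $T<\infty$ and $G(T)>0$.

Assumption (A2) is relaxed in Section 6. Put $g=1/G$, $H=FG$, and

$$\rho(F,d)=E\int\{d(u)-F(u)\}^2\,dw(u),\qquad r_n=\inf_d\sup_{F\in\mathcal F}\rho(F,d).$$

The estimator $d$ may depend on $G$ and $w$. It need not be monotone, since projection in $L^2(w)$ onto the nonincreasing functions with values in $[0,1]$ can only lower the loss.

Let $\alpha$ be a measure on $(0,\infty)$ with finite mass $M$, and write $\alpha(u)=\alpha(u,\infty)$. As in [15], we always assume

**(A3)** $\alpha(T)>0$.

With $N^+(u)=\#\{i:Z_i>u\}$, the Bayes estimator is almost surely

$$\hat F_\alpha(u)=\frac{\alpha(u)+N^+(u)}{n+M}\,W(u),\qquad W(u)=\prod_{i:\,\delta_i=0,\ Z_i\le u}\Big(1+\frac1{\alpha(Z_i)+N^+(Z_i)}\Big).\tag{1.1}$$

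Section 2 defines constants $0<V\le\kappa<\infty$ in terms of $G$ and $w$. Under (A1) and (A2), Theorems 2.1 and 3.1 give, for every $n$,

$$\frac V{\{n^{1/2}+2^{1/2}g(T)\}^2}\le r_n\le\frac V{(n^{1/2}+1)^2}.\tag{1.2}$$

Our main result, contained in Theorems 3.2 and 4.1, is

$$r_n=\frac Vn-\frac{2\kappa+o(1)}{n^{3/2}}.\tag{1.3}$$

For fixed $\alpha$, the maximum risk of $\hat F_\alpha$ is $V/n+O(n^{-2})$. Thus it can be lowered by $(2\kappa+o(1))n^{-3/2}$ and by no more. Section 5 shows that no choice of $\alpha=\alpha_n$ achieves this gain when $G$ is strictly decreasing and $w$ is nonatomic with support $[0,T]$. Section 6 treats weights that extend to the end of follow-up, where the second term can be of order $(n\log n)^{-1}$.

The starting point is formula (4.9) of [15], which writes the limiting covariance in two ways. The less familiar form shows that the asymptotic variance is a concave function of $F$. This yields a least favourable distribution, and the curvature there determines $\kappa$.

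Throughout, $C$ denotes a constant that may change from line to line.

## 2. The least favourable distribution

Adjoin a point $0^-$ to the left of $0$, and set $F(0^-)=1$ and $\alpha(0^-)=M$. Let $\gamma$ be the measure with unit mass at $0^-$ that equals $dg$ on $[0,T]$. Thus $\gamma\{t:t<u\}=\gamma\{t:t\le u\}=g(u)$. Let $\mu$ be the restriction of $\gamma\times w$ to $\{(t,u):t\le u\}$. Unmarked norms and inner products are those of $L^2(w)$ or $L^2(\mu)$.

When $F(T)>0$, define on $[0,T]$

$$dc_F=g\,d(1/F),\qquad A_F(u)=\int_{t\le u}\frac{\gamma(dt)}{F(t)},\qquad B_F(t)=\int_{[t,T]}F^2\,dw.$$

The covariance in (4.9) of [15] is the symmetric kernel given for $s\le u$ by

$$\Gamma_F(s,u)=F(s)F(u)\,c_F[0,s]=\int_{t\le s}F(u)\Big\{1-\frac{F(s)}{F(t)}\Big\}\gamma(dt).\tag{2.1}$$

The two forms agree by Fubini's theorem. With $0/0=0$, the second defines $\Gamma_F$ for all $F$. It is bounded by $g(T)F(u)$ and is continuous under pointwise convergence of $F$. Put

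$$V(F)=\int\Gamma_F(u,u)\,dw=\int\Big\{F(u)-\frac{F^2(u)}{F(t)}\Big\}d\mu,\qquad V=\sup_{F\in\mathcal F}V(F).\tag{2.2}$$

The functional $V(F)$ is concave, and the choice $F\equiv\frac12$ on $[0,T]$ shows that $V>0$. When $F(T)>0$ we also have

$$V(F)=\int(gF-A_FF^2)\,dw=\int B_F\,dc_F.$$

**LEMMA 2.1.** *There is an $F_*\in\mathcal F$ with $V(F_*)=V$ and $F_*\ge G/2$ on $[0,T]$.*

**PROOF.** Formula (2.2) makes sense without right continuity. Let $\mathcal K$ be the set of nonincreasing $F:[0,T]\to(0,1]$ with $F\ge g/(2A_F)$. For $F\in\mathcal K$ we have $dA_F\le2A_F\,dg/g$ and $A_F(0)=1$. Hence $A_F\le g^2$ and $F\ge G/2$. By Helly's theorem, $V(\cdot)$ attains its maximum over $\mathcal K$.

Now take any positive nonincreasing $F\le1$. Since $A_F/g$ is a running average of $1/F$, the function $g/(2A_F)$ is continuous, nonincreasing and at most $\frac12$. It is also the maximizer of $x\mapsto gx-A_Fx^2$. Replacing $F$ by $\max\{F,g/(2A_F)\}$ does not increase $A_F$, and therefore does not decrease $V(F)$. Iterating this replacement gives an increasing sequence whose limit is in $\mathcal K$. As $V(F\vee\varepsilon)\to V(F)$ when $\varepsilon\to0$, the maximum over $\mathcal K$ is at least $V$.

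Finally, replace the maximizer $F(u)$ by $F(u+)$ for $u<T$. This leaves $A_F$ unchanged. It does not decrease $V(F)$, because $F(u)\ge F(u+)\ge g(u)/\{2A_F(u)\}$. ∎

Fix such an $F_*$, and write $A,B,c,\Gamma$ for the corresponding quantities. Let $m(t,u)=F_*(u)/F_*(t)$ and

$$D(F)=\int\frac{\{F(u)-m(t,u)F(t)\}^2}{F(t)}\,d\mu,\qquad\phi(x)=\int[t<x]\{[x>u]-m(t,u)\}^2\,d\mu.$$

Expanding the squares gives

$$\ell(F):=E_F\,\phi(X)=V(F)+D(F).\tag{2.3}$$

The functional $\ell$ is affine and Lipschitz in the supremum norm, and $\ell(F_*)=V$.

**LEMMA 2.2.** *For every $F\in\mathcal F$, $V(F)+D(F)\le V$. In particular $\phi\le V$. Moreover, with $h=F-F_*$,*

$$\int\{h^2(t)+h^2(u)\}\,d\mu\le C\,D(F).\tag{2.4}$$

**PROOF.** By (2.3), $V\ge V(F_*+\varepsilon h)=V+\varepsilon\{\ell(F)-V\}-O(\varepsilon^2)$ as $\varepsilon\downarrow0$. Hence $\ell(F)\le V$, and point masses give $\phi\le V$.

The part of $D(F)$ coming from $t=0^-$ is $\|h\|^2$, so $\int h^2(u)\,d\mu\le g(T)D(F)$. Also $\int\{h(u)-mh(t)\}^2d\mu\le D(F)$, and $m\ge F_*(T)>0$. These facts give (2.4). ∎

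We now define $\kappa$. For a function $h$ with $h(0^-)=0$, put

$$\mathcal Dh(t,u)=\{h(u)-m(t,u)h(t)\}/F_*^{1/2}(t).$$

Define Hilbert–Schmidt operators $\mathcal A:L^2(c)\to L^2(w)$ and $\mathcal B:L^2(c)\to L^2(\mu)$ by

$$\mathcal Ax(u)=F_*(u)\int_{[0,u]}x\,dc,\qquad\mathcal Bx(t,u)=\mathcal D(\mathcal Ax)(t,u)=\frac{F_*(u)}{F_*^{1/2}(t)}\int_{(t,u]}x\,dc.$$

The kernels of $\mathcal A^*\mathcal A$ and $\mathcal B^*\mathcal B$ are $B(s\vee t)$ and $A(s\wedge t)B(s\vee t)$, respectively. Set

$$K=\mathcal B\mathcal A^*,\qquad\kappa=\|K\|_1=\operatorname{tr}(K^*K)^{1/2}<\infty.\tag{2.5}$$

If $R$ is a centred Gaussian process with covariance $\Gamma$, then $Kf=E\{\langle f,R\rangle\mathcal DR\}$. The polar decomposition of $K$ gives an operator $U:L^2(\mu)\to L^2(w)$ such that

$$\|U\|\le1,\qquad E\langle R,U\mathcal DR\rangle=\operatorname{tr}(UK)=\kappa.\tag{2.6}$$

**LEMMA 2.3.** *Let $a\ge0$ be a bounded function with $\|\mathcal A(ax)\|\le\|\mathcal Bx\|$ for all $x\in L^2(c)$. Then $\int aB\,dc\le\kappa$. If equality holds and $\mathcal A$ is injective, then*

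$$\{a(s)a(t)-A(s\wedge t)\}B(s\vee t)=0\qquad c\times c\text{-a.e.}$$

**PROOF.** The hypothesis says that $\mathcal B^*\mathcal B\ge a\mathcal A^*\mathcal Aa$. Therefore $K^*K\ge(\mathcal Aa\mathcal A^*)^2$. The square root is operator monotone, so $(K^*K)^{1/2}\ge\mathcal Aa\mathcal A^*$. Taking traces gives the inequality.

If the traces are equal, so are the operators. Then $\mathcal A(\mathcal B^*\mathcal B-a\mathcal A^*\mathcal Aa)\mathcal A^*=0$. When $\mathcal A$ is injective, $\mathcal A^*$ has dense range and the middle factor vanishes. ∎

Since $\mathcal Bx(0^-,u)=\mathcal Ax(u)$, the lemma applies with $a=1$ and gives $\kappa\ge V$.

The next theorem applies the shrinkage of [8] to an augmented inverse probability weighted statistic, of the kind introduced by Robins and Rotnitzky [13].

**THEOREM 2.1.** *Under (A1) and (A2), $r_n\le V/(n^{1/2}+1)^2$ for every $n$.*

**PROOF.** For one observation, $S(t)=g(t)[Y>t]$ is a martingale independent of $X$, with $S(0)=1$ and $ES^2(t)=g(t)$. The statistic

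$$\psi(u)=g(u)[Z>u]-\int_{(0,u]}[t<X]\,m(t,u)\,dS(t)$$

depends only on $(Z,\delta)$. It can be rewritten as

$$\psi(u)=[X>u]+\int_{(0,u]}[t<X]\{[X>u]-m(t,u)\}\,dS(t).$$

Hence $E\psi=F$ and $E(\|\psi-F_*\|^2\mid X)=\phi(X)\le V$. Let $\bar\psi$ be the sample average of $\psi$. The estimator $(n^{1/2}\bar\psi+F_*)/(n^{1/2}+1)$ has risk

$$\frac{E\|\psi-F\|^2+\|F-F_*\|^2}{(n^{1/2}+1)^2}=\frac{E\|\psi-F_*\|^2}{(n^{1/2}+1)^2}\le\frac V{(n^{1/2}+1)^2}.\qquad∎$$

## 3. Lower bounds

We use the van Trees method of Gill and Levit [5], in coordinates that make the bound independent of the dimension.

Let $\bar F$ be a step function with jumps at $0\le t_1<\dots<t_k\le T$ and with $\bar F(T)>0$. Consider the distributions carried by $\{t_1,\dots,t_k,T+1\}$. Parametrize them by

$$q_j=F(t_j)/F(t_j-),\qquad\theta_j=\log\{q_j/(1-q_j)\},$$

and let $\bar q_j$ be the values for $\bar F$. Define the differential operator

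$$\nabla_u=\sum_{t_j\le u}g(t_j)\frac{F(u)}{F(t_j)}\,\frac\partial{\partial\theta_j}.$$

The coefficient of $\partial/\partial\theta_j$ is bounded and does not involve $\theta_j$. Thus $\int\nabla_uf\,d\theta=0$ whenever $f$ is continuously differentiable and both $f$ and its gradient are integrable.

The likelihood $\mathcal L$ is proportional to $\prod q_j^{N_j-D_j}(1-q_j)^{D_j}$, where $N_j$ and $D_j$ are the numbers at risk and dying at $t_j$. The scores $N_j(1-q_j)-D_j$ are centred and uncorrelated, with variances $nH(t_j)(1-q_j)$. Also $\partial F(s)/\partial\theta_j=[t_j\le s]F(s)(1-q_j)$. It follows that

$$\nabla_uF(s)=\Gamma_F(s,u),\qquad E_F(\nabla_u\log\mathcal L)^2=n\Gamma_F(u,u).\tag{3.1}$$

For $\nu>0$ put $\nu_j=\nu G(t_j)\bar F(t_j-)$. Let $\pi_0$ be the density of $\theta$ when the $q_j$ are independent with distributions $\mathrm{Beta}(\nu_j\bar q_j,\nu_j(1-\bar q_j))$. This is a discrete beta process prior in the sense of Hjort [7]. Write $E_0$ for expectation under $\pi_0$, so that $E_0F=\bar F$.

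We have $\partial\log\pi_0/\partial\theta_j=\nu_j(\bar q_j-q_j)$. Consequently

$$\nabla_u\log\pi_0=\nu F(u)\sum_{t_j\le u}\Big\{\frac{\bar F(t_j)}{F(t_j)}-\frac{\bar F(t_j-)}{F(t_j-)}\Big\}=-\nu^{1/2}h(u),\qquad h:=\nu^{1/2}(F-\bar F).\tag{3.2}$$

For a smooth function $f$ of $(h(s_1),\dots,h(s_l))$, the identity $\int\nabla_u(f\pi_0)\,d\theta=0$ now reads

$$E_0\{h(u)f\}=\sum_iE_0\{\Gamma_F(s_i,u)\,\partial_if\}.\tag{3.3}$$

**LEMMA 3.1.** *Let $\pi$ be a probability density proportional to $\tau^2\pi_0$, where $\tau$ is smooth and bounded with bounded gradient. Put $v(u)=E_\pi\Gamma_F(u,u)$ and $\mathcal I(u)=E_\pi(\nabla_u\log\pi)^2$. Then*

$$r_n\ge\int\frac{v^2}{nv+\mathcal I}\,dw\ge\frac1nE_\pi V(F)-\frac1{n^2}\int\mathcal I\,dw.$$

**PROOF.** It suffices to consider estimators with $0\le d\le1$. Integrate $\nabla_u\{(d(u)-F(u))\pi\mathcal L\}$ over $\theta$ and the data. By (3.1),

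$$E\{(d(u)-F(u))\,\nabla_u\log(\pi\mathcal L)\}=v(u),\qquad E\{\nabla_u\log(\pi\mathcal L)\}^2=nv(u)+\mathcal I(u).$$

The Cauchy–Schwarz inequality, integrated over $u$, gives the first bound. The second follows from $n^2v^2\ge(nv+\mathcal I)(nv-\mathcal I)$. ∎

**THEOREM 3.1.** *Under (A1) and (A2), for every $n$ and every $F\in\mathcal F$ with $H(T)>0$,*

$$r_n\ge V(F)\big/\{n^{1/2}+H(T)^{-1/2}\}^2.$$

**PROOF.** Approximating $F$ by $\lceil jF\rceil/j$, we may assume that it is a step function $\bar F$ as above. Take $\pi=\pi_0$. By (3.2) and (3.3), $v(u)=E_0h^2(u)$ and $\mathcal I=\nu v$. Lemma 3.1 therefore gives $r_n\ge(n+\nu)^{-1}\int v\,dw$.

Put $\eta=G(T)\bar F(T)$. Since $\nu_j\ge\nu\eta$ and $\nu(1-\bar q_j)/(\bar q_j\nu_j)=c_{\bar F}\{t_j\}$,

$$v(u)=\nu\bar F^2(u)\Big\{\prod_{t_j\le u}\Big(1+\frac{1-\bar q_j}{\bar q_j(\nu_j+1)}\Big)-1\Big\}\ge\frac{\nu\eta}{\nu\eta+1}\,\Gamma_{\bar F}(u,u).$$

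Choose $\nu=(n/\eta)^{1/2}$. ∎

Taking $F=F_*$ completes the proof of (1.2). To obtain the sharp constant we tilt $\pi_0$ in finitely many directions. For the rest of this section, $\nu=n^{1/2}$ and $\bar F=\lceil nF_*\rceil/n$ on $[0,T]$.

**LEMMA 3.2.** *Under $\pi_0$, $E_0h^4(u)\le C$ uniformly in $n$ and $u$, and $\Gamma_F(s,u)\to\Gamma(s,u)$ in probability. The finite dimensional distributions of $h$ converge to those of $R$.*

**PROOF.** Applying (3.3) with $f=h(u)$ and $f=h^3(u)$ gives $E_0h^4(u)\le3g^2(T)$. Hence $F(s)\to F_*(s)$ in probability for each $s$, and the second assertion follows from (2.1).

Let $\chi_n$ be the characteristic function of $\sum\lambda_ih(s_i)$, and put $\sigma^2=\sum\lambda_i\lambda_j\Gamma(s_i,s_j)$. By (3.3), $\chi_n'(x)=-\sigma^2x\chi_n(x)+o(1)$ uniformly on bounded intervals. As in Stein's characterization of the normal law, this gives $\chi_n(x)\to e^{-\sigma^2x^2/2}$. ∎

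**THEOREM 3.2.** *Under (A1) and (A2), $r_n\ge Vn^{-1}-(2\kappa+o(1))n^{-3/2}$.*

**PROOF.** Fix $\varepsilon>0$. The process $R/F_*$ is a time-changed Brownian motion, so countably many values of $R$ span its Gaussian space. By dominated convergence, there are functionals $\xi_1,\dots,\xi_l$, each a finite linear combination of point evaluations, such that $\xi(R)$ is standard normal and

$$R=\sum_i\xi_i(R)z_i+R^\perp,\qquad E\|R^\perp\|^2\le E\|\mathcal DR^\perp\|^2\le\varepsilon.$$

Here $z_i(u)=\xi_i(\Gamma(\cdot,u))$, and $R^\perp$ is independent of $\xi(R)$. Let $P$ and $Q$ be the Gram matrices of the $z_i$ and of the $\mathcal Dz_i$, respectively.

Let $p$ be a probability density on $\mathbb R^l$ such that $p^{1/2}$ is smooth with compact support. Put

$$\Sigma_p=\int xx'p(x)\,dx,\qquad I_p=4\int(\operatorname{grad}p^{1/2})(\operatorname{grad}p^{1/2})'\,dx.$$

Let $\tau=(p/\varphi)^{1/2}$, where $\varphi$ is the standard normal density, and take $\pi\propto\tau^2(\xi(h))\pi_0$. The normalizing constant tends to 1 by Lemma 3.2. Lemma 3.1 and (2.3) give

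$$n^{3/2}(V/n-r_n)\le\nu E_\pi\{V-\ell(F)\}+\nu E_\pi D(F)+\nu^{-1}\int\mathcal I\,dw.\tag{3.4}$$

We treat the three terms in turn. Since $V-\ell\ge0$ and $\tau$ is bounded, the first is at most $C\nu\{V-\ell(\bar F)\}=O(n^{-1/2})$.

For the second term, the integrand of $D(F)$ is at most $C\{(F-F_*)^2(t)+(F-F_*)^2(u)\}$. This is clear if $F(t)\ge F_*(t)/2$. Otherwise it holds because the integrand is at most 1. Lemma 3.2 thus supplies both uniform integrability and domination, and

$$\nu E_\pi D(F)\to E\{\tau^2(\xi(R))\|\mathcal DR\|^2\}\le\operatorname{tr}(Q\Sigma_p)+\varepsilon.$$

For the third term, (3.1) and (3.2) give, wherever $\tau>0$,

$$-\nu^{-1/2}\tau\,\nabla_u\log\pi=\tau h(u)-2\sum_i\partial_i\tau\cdot\xi_i(\Gamma_F(\cdot,u)).$$

By Lemma 3.2 again, the upper limit of the third term is at most

$$E\Big\|\tau R^\perp+\sum_i(\tau\xi_i-2\partial_i\tau)z_i\Big\|^2\le\varepsilon+\operatorname{tr}(PI_p).$$

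In the last step we used $(\tau x_i-2\partial_i\tau)\varphi^{1/2}=-2\partial_ip^{1/2}$.

Let $p$ approach a centred normal density with covariance $\Pi$, by smooth truncation. We obtain, for every positive definite $\Pi$,

$$\limsup n^{3/2}(V/n-r_n)\le\operatorname{tr}(Q\Pi)+\operatorname{tr}(P\Pi^{-1})+2\varepsilon.$$

If $P$ and $Q$ are nonsingular, take $\Pi=P^{1/2}(P^{1/2}QP^{1/2})^{-1/2}P^{1/2}$. The two traces then sum to $2\operatorname{tr}(P^{1/2}QP^{1/2})^{1/2}$. (This matrix minimization is familiar from Alberti [1].) In the singular case the same bound follows by adding small multiples of the identity to $P$ and $Q$.

By polar decomposition, $\operatorname{tr}(P^{1/2}QP^{1/2})^{1/2}$ is the trace norm of the operator $K_0f=\sum\langle f,z_i\rangle\mathcal Dz_i$. Finally,

$$\|K-K_0\|_1\le E\{\|R^\perp\|\,\|\mathcal DR^\perp\|\}\le\varepsilon.$$

The upper limit is therefore at most $2\kappa+4\varepsilon$. ∎

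**REMARK 3.1.** Both lower bounds hold when $F$ is required to be continuous. For fixed $n$, spread each atom $t_j>0$ uniformly over $(t_j-\varepsilon,t_j)$, treat $T+1$ likewise, and spread an atom at 0 over $(0,\varepsilon)$. Unless some $Y_i$ falls in these intervals, the new data are the old data with independent noise added. As $\varepsilon\to0$, the probability of the exception and the change of $F$ in $L^2(w)$ tend to zero uniformly in $\theta$. The bounds on the Bayes risks therefore persist.

## 4. Attainment of the bound

We need a version of the mean square results of [15] that is uniform in $F$. It is proved in the Appendix.

**LEMMA 4.1.** *Fix $\alpha$ and put $e=\hat F_\alpha-F$. Uniformly in $F\in\mathcal F$ and $s,u\le T$,*

$$Ee(u)=O(n^{-1}),\qquad Ee^4(u)=O(n^{-2}),$$

$$nEe^2(u)=\Gamma_F(u,u)+O(n^{-1}),\qquad nE\{e(s)e(u)\}=\Gamma_F(s,u)+O(n^{-1/2}).$$

*The constants depend only on $\alpha$ and on a positive lower bound for $G(T)$.*

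**COROLLARY 4.1.** *For fixed $\alpha$, $\sup_F\rho(F,\hat F_\alpha)=V/n+O(n^{-2})$.*

To improve on $\hat F_\alpha$, take $U$ from (2.6) and set

$$\Phi(F)(t,u)=\frac{F(u)-m(t,u)F(t)}{\{F(t)\vee F_*(t)\}^{1/2}},\qquad d_n=\hat F_\alpha-(1-n^{-1/4})\,n^{-1/2}\,U\Phi(\hat F_\alpha).\tag{4.1}$$

**THEOREM 4.1.** *Under (A1)–(A3), with $\alpha$ fixed,*

$$\sup_F\rho(F,d_n)\le Vn^{-1}-(2\kappa+o(1))n^{-3/2}.$$

*Consequently (1.3) holds. The same $d_n$ satisfies the same bound uniformly over all continuous censoring survival functions $G'\ge G$.*

**PROOF.** Let the data be censored according to $G'$, and write $\Gamma'_F$ and $V'(F)$ for the corresponding quantities. By (2.1), $\Gamma_F-\Gamma'_F$ is a covariance kernel. Hence $V'(F)\le V(F)$ and

$$\int\sup_s(\Gamma_F-\Gamma'_F)^2(s,u)\,dw(u)\le g(T)\{V(F)-V'(F)\}.\tag{4.2}$$

Write $h=F-F_*$ and $D=D(F)$. We have $\|\Phi(F)\|^2\le D\le V$. Also $\Phi(F)=\omega(F)\mathcal Dh$, where $\omega(F)=\min\{1,(F_*(t)/F(t))^{1/2}\}$ is Lipschitz in $F(t)$ and $\omega(F_*)=1$. Therefore

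$$\Phi(\hat F_\alpha)=\Phi(F)+\mathcal De+\Omega,\qquad\Omega=\{\omega(\hat F_\alpha)-1\}\mathcal De+\{\omega(\hat F_\alpha)-\omega(F)\}\mathcal Dh.$$

By Lemma 4.1 and (2.4), $E\|\Omega\|^2\le C(n^{-2}+D/n)$. Put $\kappa_n=nE\langle e,U\mathcal De\rangle$, which is bounded. Using the bias bound of Lemma 4.1 as well, we get

$$E\|\Phi(\hat F_\alpha)\|^2\le(D^{1/2}+Cn^{-1/2})^2,\qquad\big|nE\langle e,U\Phi(\hat F_\alpha)\rangle-\kappa_n\big|\le C(D^{1/2}+n^{-1/2}).$$

Expand the square in the risk of $d_n$ and use $V(F)+D\le V$. This yields

$$n^{3/2}\{\rho(F,d_n)-V/n\}\le-n^{1/2}\{V(F)-V'(F)\}-n^{1/4}D-2\kappa_n+CD^{1/2}+Cn^{-1/4}.\tag{4.3}$$

Consider any sequence of pairs $(F,G')$ depending on $n$. Along a subsequence on which $D$ or $V(F)-V'(F)$ stays away from zero, the right side of (4.3) tends to $-\infty$. It remains to show that $\kappa_n\to\kappa$ when both quantities tend to zero.

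By (2.4) we may pass to a subsequence on which $F(t)\to F_*(t)$ and $F(u)\to F_*(u)$ for $\mu$-almost all $(t,u)$. Then (2.1), (4.2) and Lemma 4.1 give $nE\|e\|^2\to E\|R\|^2$. They also give, for $f\in L^2(w)$ and $y\in L^2(\mu)$,

$$nE\langle e,f\rangle^2\to E\langle R,f\rangle^2,\qquad nE\{\langle e,f\rangle\langle\mathcal De,y\rangle\}\to E\{\langle R,f\rangle\langle\mathcal DR,y\rangle\}.$$

For an orthonormal basis $(f_j)$ of $L^2(w)$, write

$$\kappa_n=\sum_jnE\{\langle e,f_j\rangle\langle\mathcal De,U^*f_j\rangle\}.$$

Each term converges. The sum over $j>J$ is bounded in absolute value by $C(\sum_{j>J}nE\langle e,f_j\rangle^2)^{1/2}$. This bound tends to $C(\sum_{j>J}E\langle R,f_j\rangle^2)^{1/2}$, which is small for large $J$. Thus $\kappa_n\to\kappa$ by (2.6). ∎

In particular, $\kappa$ does not depend on the choice of $F_*$.

**REMARK 4.1.** Let $w$ be unit mass at $u=T$. Then $V(F)\le g(u)F(u)\{1-F(u)\}$, and we may take $F_*$ to have a single jump of size $\frac12$ at $u$. This gives $V=g(u)/4$ and $\kappa=g^{3/2}(u)/4$. The best uniform form of Theorem 2.2 of [15], over all estimators, is therefore

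$$\inf_d\sup_FE\{d-F(u)\}^2=\frac1{4nG(u)}-\frac{1+o(1)}{2\{nG(u)\}^{3/2}}.$$

This special case is closely related to binomial estimation with a random sample size, studied by Amrhein [2].

## 5. Dirichlet priors depending on the sample size

We now allow $\alpha$ to depend on $n$, $G$ and $w$. The following expansion is proved in the Appendix.

**LEMMA 5.1.** *Fix $C_0<\infty$. Uniformly in $M\le C_0n^{1/2}$ and $F(T)\ge1/C_0$,*

$$n^2\rho(F,\hat F_\alpha)=nV(F)-2n^{1/2}\int a_FB_F\,dc_F+\Big(\frac n{n+M}\Big)^2\|J_F\|^2+O(1),$$

*where $J_F$ is nonrandom and, uniformly in $u\le T$,*

$$a_F(u)=n^{-1/2}\int_{t\le u}\frac{\alpha(t)}{F(t)}\,\gamma(dt),\qquad J_F(u)=g(u)\alpha(u)-n^{1/2}F(u)a_F(u)+O(1).$$

**THEOREM 5.1.** *Assume (A1) and (A2). Suppose that $G$ is strictly decreasing on $[0,T]$ and that $w$ is nonatomic with support $[0,T]$. Then*

$$\liminf_{n\to\infty}n^{3/2}\Big\{\inf_\alpha\sup_F\rho(F,\hat F_\alpha)-r_n\Big\}>0,$$

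*where the infimum is over all $\alpha$ satisfying (A3).*

**PROOF.** Suppose not. Then along a subsequence there are measures $\alpha=\alpha_n$ with

$$\sup_F\rho(F,\hat F_\alpha)\le Vn^{-1}-(2\kappa+o(1))n^{-3/2}.\tag{5.1}$$

We first bound $M$. If $F\equiv0$ on $[0,T]$, the error of $\hat F_\alpha(u)$ is $\alpha(u)/(n+M)$. If $F\equiv1$ on $[0,T]$, formula (A.1) of the Appendix and $W\ge1$ show that the absolute error is at least $\{M-\alpha(u)\}/(n+M)$. These two quantities sum to $M/(n+M)$, so (5.1) forces $M=O(n^{1/2})$.

By Helly's theorem we may assume that $n^{-1/2}\alpha_n(\cdot)$ converges pointwise, including at $0^-$. Then $a_{F_*}$ converges uniformly on $[0,T]$ to a continuous function $a\ge0$. Since $w\{T\}=0$, we may also suppose that $F_*$ was chosen without a jump at $T$.

Let $x$ be bounded and put $F^\pm=F_*\pm n^{-1/4}\mathcal Ax$. The measure $d(\mathcal Ax)$ has a bounded density with respect to $-dF_*$ on $[0,T]$, and $F_*(T)>0$. Thus $F^\pm$ are restrictions of survival functions for large $n$.

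The numbers $\ell(F^\pm)$ are at most $V$ and have average $V$, so both equal $V$. Hence

$$n^{1/2}\{V-V(F^\pm)\}=n^{1/2}D(F^\pm)\to\|\mathcal Bx\|^2.$$

Moreover,

$$\frac{F^\pm(u)}{F^\pm(t)}=m(t,u)\Big\{1\pm n^{-1/4}\int_{(t,u]}x\,dc\Big\}+O(n^{-1/2}).$$

By Fubini's theorem, it follows that

$$\tfrac12(J_{F^+}-J_{F^-})=-n^{1/4}\mathcal A(a_{F_*}x)+O(1).$$

Average Lemma 5.1 over $F^+$ and $F^-$, both of which tend to $F_*$ in total variation. Use the inequality $\|J_{F^+}\|^2+\|J_{F^-}\|^2\ge\frac12\|J_{F^+}-J_{F^-}\|^2$. With (5.1) this gives

$$-2\kappa\ge-2\int aB\,dc+\|\mathcal A(ax)\|^2-\|\mathcal Bx\|^2.$$

Taking $x=0$ shows that $\int aB\,dc\ge\kappa$. Replacing $x$ by large multiples of itself shows that $\|\mathcal A(ax)\|\le\|\mathcal Bx\|$, first for bounded $x$ and then for all $x\in L^2(c)$. So equality holds in Lemma 2.3.

The operator $\mathcal A$ is injective, because $w$ has full support, $\mathcal Ax$ is right continuous and $c\{T\}=0$. Also $B>0$ on $[0,T)$. By Lemma 2.3 and continuity,

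$$a(s)a(t)=A(s)\qquad\text{for all }s\le t\text{ in the support of }c.$$

In particular $a^2(s)=A(s)\ge1$ there, so $a$ and $A$ are constant on this support. But $A$ is strictly increasing, and $c\ne0$ because $V>0$. Thus $c$ is carried by a single point $t_0<T$.

Now $V=g(t_0)\,w[t_0,T]\,F_*(t_0)\{1-F_*(t_0)\}$, and maximality forces $F_*(t_0)=\frac12$. For $t_0<s<T$, the definition of $\phi$ then gives

$$\phi(s)=V+\{g(s)-g(t_0)\}\,w[s,T]>V.$$

This contradicts Lemma 2.2. ∎

## 6. Weights extending to the end of follow-up

In this section (A2) is replaced by the assumption that $w$ is a finite nonzero measure on $\{u>0:G(u)>0\}$. For $T$ with $G(T)>0$, let $V_T$ be the constant (2.2) for the restriction of $w$ to $(0,T]$.

The lower bounds for the restricted measure are also lower bounds for $r_n$. In the other direction, use Theorem 2.1 on $(0,T]$ and estimate $F$ by zero beyond $T$. This gives

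$$r_n\le V_T/n+w(T,\infty).\tag{6.1}$$

**THEOREM 6.1.** *Assume (A1). Let $V=\sup_TV_T$ and $\Theta=\sup\{w[t,\infty)/G(t):G(t)>0\}$. Then $nr_n\to V$ and $\Theta/4\le V\le\Theta$. In particular, $r_n=O(n^{-1})$ if and only if $\Theta<\infty$.*

**PROOF.** The limit follows from (1.2) and (6.1) on letting $G(T)\downarrow0$. A single jump of size $\frac12$ at $t$ gives $V_T\ge g(t)w[t,T]/4$. Conversely, $B_F\le\Theta F^2G$, so

$$\int B_F\,dc_F\le\Theta\int F^2\,d(1/F)\le\Theta.\qquad∎$$

Remark 4.1 shows that the constant $\frac14$ is attained. The next example attains the other constant, and shows that (1.3) can fail without (A2). It includes uniform censoring on $(0,1)$ with unweighted squared error on that interval.

**THEOREM 6.2.** *Assume (A1), and let $w$ be the distribution of $Y_1$. Then*

$$r_n=\frac1n\Big\{1-\frac8{\log n}+O\Big(\frac{\log\log n}{(\log n)^2}\Big)\Big\}.$$

**PROOF.** We compute $V_T$ exactly. Use $x=\log g(t)$ as the time variable, and put $L=\log g(T)$. Then $dg=e^xdx$ and $dw=e^{-x}dx$ on $[0,L]$.

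Let $y$ solve $y'=y^2/(2-3y)$ with $y(L)=\frac12$. Its initial value $y_0\in(0,\frac12)$ satisfies

$$2/y_0+3\log(2y_0)-4=L.\tag{6.2}$$

Set $F=(1-y_0)y_0^2/y^2$ on $[0,L]$. Differentiation, together with the boundary values $A_F(0)=1$ and $B_F(L)=0$, verifies that

$$A_F=e^x(1-y)/F,\qquad B_F=e^{-x}(1-2y)F^2.$$

Construct $\phi$ from this $F$ in place of $F_*$. It is constant for $x\ge L$, and for $0<x<L$,

$$\phi'(x)=e^{-x}(e^x-2A_FF)+e^xB_F/F^2=1-2(1-y)+(1-2y)=0.$$

Thus $\phi\equiv\phi(0)=B_F(0)$. The identity (2.3) does not use maximality of its centre. It shows that $V(F)=B_F(0)$ and that no survival function gives a larger value. Therefore

$$V_T=(1-2y_0)(1-y_0)^2,\qquad H(T)=4y_0^2(1-y_0)e^{-L}.$$

As $L\to\infty$, (6.2) gives $2/y_0=L+O(\log L)$. Hence $V_T=1-8/L+O(L^{-2}\log L)$, and $H(T)$ is of exact order $L^{-2}e^{-L}$.

For the upper bound, use (6.1) with $L=\log n+2\log\log n$. For the lower bound, use Theorem 3.1 with $L=\log n-6\log\log n$, for which $nH(T)$ is of exact order $(\log n)^4$. ∎

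## Concluding remarks

Without censoring the minimax estimator does not depend on $w$, and the upper bound in (1.2) is an equality. Under the conditions of Theorem 5.1, the last part of its proof, applied with $a=1$, shows that $\kappa>V$. Thus the linear estimator of Theorem 2.1, whose risk at $F_*$ is $V/(n^{1/2}+1)^2$, also fails to be second order minimax.

The lower bounds hold even when $G$ is known. The estimator (4.1) uses $G$, but Theorem 4.1 shows that (1.3) is also the minimax risk when the censoring survival function is known only to be continuous and at least $G$. We have not shown that one estimator attains (1.3) for every $G$ simultaneously.

## APPENDIX

*A martingale representation.* Assume $F(T)>0$. Let $N(t)=\#\{i:Z_i\ge t\}$, and let $N^1$ and $N^0$ count the uncensored and censored observations. A subscript minus denotes a left limit. By standard counting process theory [3], the processes defined by

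$$d\mathcal M^1=N\,d(1/F)-dN^1/F,\qquad d\mathcal M^0=dN^0-N\,dg/g$$

are martingales, with $d\langle\mathcal M^1\rangle=N\,d(1/F)/F_-$ and $d\langle\mathcal M^0\rangle=N\,dg/g$. They are orthogonal because $G$ is continuous.

The product $(\alpha+N^+)W$ does not jump at a censoring time. Applying the product rule to $(\alpha+N^+)W/F$ gives

$$(n+M)\,e(u)=F(u)\int_{[0,u]}W_-\,d\mathcal M^1+F(u)\int_{[0,u]}W_-\,d(\alpha/F)=:I(u)+J(u),\tag{A.1}$$

where $e=\hat F_\alpha-F$. The signed measure $F(u)\,d(\alpha/F)$ has total variation at most $2M$ on $[0,u]$. For $s\le u$,

$$E\{I(s)I(u)\}=F(s)F(u)\int_{[0,s]}E(W_-^2N)\,\frac{d(1/F)}{F_-}.\tag{A.2}$$

With $\lambda=[N\ge1]/(\alpha_-+N-1)$ we have $dW=W_-\lambda\,dN^0$. Hence

$$d(GW)=GW_-\{\lambda\,d\mathcal M^0+(\lambda N-1)\,dg/g\}.\tag{A.3}$$

For fixed $t$, $W(t-)=W(t)$ almost surely, and $N(t)$ is binomial with mean $nH(t-)$. Below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

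*Proof of Lemma 4.1.* We may assume $F(T)>0$. The general case follows, for fixed $n$, by moving a vanishing mass beyond $T$.

By (A3), both $\lambda$ and $|\lambda N-1|$ are at most $C/(1+N)$. The compensator of $W^p$ therefore has differential at most $C_pW^p\,dg/g$. Gronwall's inequality gives $\|W(T)\|_p\le C_p$ for every $p$.

Put $n_t=1+nF(t-)$. For a binomial variable $N$ with mean $nq$, we have $E\{(N+1)\cdots(N+p)\}^{-1}\le(nq)^{-p}$. Hence $\|(1+N(t))^{-1}\|_p\le C_p/n_t$.

Distinct censorings occur at distinct values of $N$. So the martingale part of (A.3) has quadratic variation up to $t$ at most

$$CW^2(T)\sum_{j\ge N(t)}(1+j)^{-2}\le CW^2(T)/\{1+N(t)\}.$$

Its drift part is at most $CW(T)/\{1+N(t)\}$ in absolute value. For $\Delta=W-g$, the Burkholder–Davis–Gundy and Hölder inequalities now give

$$\|\Delta(t)\|_4\le Cn_t^{-1/2},\qquad|E\Delta(t)|\le Cn_t^{-1}.\tag{A.4}$$

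Since $\|N(t)\|_2\le Cn_t$ and $\operatorname{Var}N(t)\le n_t$, it follows that $E(\Delta N)$ and $E(\Delta^2N)$ are bounded. Thus $E(W^2N)=ngF_-+O(1)$. As $F(s)F(u)\int_{[0,s]}d(1/F)/F_-\le1$, formula (A.2) gives

$$E\{I(s)I(u)\}=n\Gamma_F(s,u)+O(1).$$

In particular, $\|I(u)\|_2\le C\{1+nF(u)\}^{1/2}$.

Next, $\|J(u)\|_2\le C$, and (A.4) gives $\|J(u)-EJ(u)\|_2\le C\{1+nF(u)\}^{-1/2}$. Since $EI=0$, we obtain $E\{I(u)J(u)\}=O(1)$, and $E\{I(s)J(u)\}=O(n^{1/2})$ for all $s$ and $u$. The assertions on first and second moments follow from (A.1).

Finally, put $\hat H=(\alpha+N^+)/(n+M)$, so that $e=(\hat H-H)W+H\Delta$. Both terms have $L^4$ norm $O(n^{-1/2})$, by binomial moment bounds and (A.4). ∎

*Proof of Lemma 5.1.* Put $\varepsilon=G(T)/(2C_0)$. Replace $\lambda$ by $1/\max(\alpha_-+N-1,\varepsilon n)$, and redefine $W$, $I$ and $J$ accordingly. Nothing changes on the event $\{N^+(T)\ge\varepsilon n\}$, whose complement has exponentially small probability. The new $W$ is at most $e^{1/\varepsilon}$, and both sides of (A.1) are $O(n)$. Hence

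$$(n+M)^2Ee^2(u)=E\{I(u)+J(u)\}^2+o(1).$$

Formulas (A.2) and (A.3) remain valid. In every $L^p$, uniformly in $t$,

$$\lambda=\frac1{nH_-}+O(n^{-3/2}),\qquad\lambda N-1=-\frac{\alpha_-}{nH_-}+O(n^{-1}).$$

From (A.3) we first get $\|GW-1\|_p=O(n^{-1/2})$. Substituting this back into (A.3) gives, in $L^2$,

$$GW=1-b+\zeta+O(n^{-1}),\qquad b(t)=\frac1n\int_0^t\frac\alpha F\,dg,\qquad\zeta(t)=\frac1n\int_0^t\frac{d\mathcal M^0}{H_-}.$$

Both $b$ and $\|\zeta\|_2$ are $O(n^{-1/2})$, and $E(\zeta N)=\operatorname{Cov}(\zeta,N)=O(1)$. Therefore $E(W^2N)=ngF_-(1-2b)+O(1)$. By (A.2),

$$EI^2(u)=nF^2(u)\int_{[0,u]}(1-2b)\,dc_F+O(1).$$

Define $J_F(u)=F(u)\int_{[0,u]}g(1-b)\,d(\alpha/F)$. Integration by parts shows that $J_F$ has the form stated in the lemma. In $L^2$,

$$J(u)=J_F(u)+F(u)\int_{[0,u]}g\zeta_-\,d(\alpha/F)+O(n^{-1/2}).$$

The middle term is centred, bounded in $L^2$, and uncorrelated with $I(u)$. Both $J_F(u)$ and $\|I(u)\|_2$ are $O(n^{1/2})$. Thus $E(I+J)^2=EI^2+J_F^2+O(1)$. Integrating over $u$ gives

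$$(n+M)^2\rho(F,\hat F_\alpha)=n\int(1-2b)B_F\,dc_F+\|J_F\|^2+O(1).$$

Multiply by $n^2/(n+M)^2=1-2M/n+O(n^{-1})$, and note that $M+nb=n^{1/2}a_F$. ∎
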